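# Dimension-free Marcinkiewicz–Zygmund inequalities and weighted quadrature formulas on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb S^q$ be the unit sphere of $\mathbb R^{q+1}$, $2\le p<\infty$, and $0<\varepsilon<1$. We prove that every positive quadrature formula exact to degree $C(p,\varepsilon)\,d\log^2(2d)$ evaluates $\int|P|^p$ with relative error at most $\varepsilon$, for all polynomials $P$ of degree at most $d$. The constant does not depend on $q$, and a degree proportional to $d$ is necessary. For $0<p<2$ the same holds with $d^{\theta(p)}$ in place of the factor $d$, where $\theta(p)\le2$; a power greater than $1$ is necessary when $p<1$. Exactness can be replaced by $L^2$ Marcinkiewicz–Zygmund inequalities, whose constants then carry over to $L^p$ with arbitrarily small loss. For $p\ge2$ we also estimate the error in the whole distribution of $P$, at a rate which in high dimensions is optimal up to a logarithm. The inequalities hold for the Gaussian measure as well.

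*Keywords:* Marcinkiewicz–Zygmund inequalities; Quadrature formulas; Spherical designs; Zonal function networks; High-dimensional approximation

## 1. Introduction

A positive quadrature formula integrates polynomials exactly, but in applications it is also used on functions such as $|P|^p$, which are not polynomials. We ask how large the degree of exactness must be for this to succeed in all dimensions at once. Section 1.1 recalls the theory in a fixed dimension, Section 1.2 discusses high dimensions, and Section 1.3 describes our results. Throughout, the surface measure $\mu$ of $\mathbb S^q$ has total mass one.

### 1.1. Marcinkiewicz–Zygmund inequalities

Marcinkiewicz–Zygmund (M–Z) inequalities compare the norms of a polynomial with respect to $\mu$ and to a second measure $\nu$, usually discrete. Mhaskar, Narcowich and Ward [12] used them to construct quadrature formulas on scattered sites. In his work on zonal function networks and weighted quadrature, Mhaskar proved the following result in the other direction [11, Theorem 3.3].

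**Theorem 1.1.** *If a positive measure $\nu$ on $\mathbb S^q$ integrates all polynomials of degree at most $n$ exactly, then $\|P\|_{L^p(\nu)}\le c(q)\|P\|_{L^p(\mu)}$ for all such polynomials and $1\le p\le\infty$.*

The stability of the networks and weighted formulas in [11] rests on such inequalities. See Dai [4] for $0<p<1$, Filbir and Mhaskar [7] for manifolds, and Ehler and Gröchenig [5] for explicit estimates. The proofs bound the $\nu$-measure of small caps and then use localized kernels. Both steps produce constants depending on $q$.

### 1.2. High dimensions

Let $P$ have degree $d$. If $p$ is an even integer and $\nu$ is exact to degree $pd$, the two norms are equal. For other $p$, Hölder's inequality and hypercontractivity give constants independent of $q$ but exponential in $d$. We know of no earlier bound independent of both, for a degree of exactness polynomial in $d$.

The closest work concerns the Gaussian measure. Kane [9] showed that bounded independence approximately determines the probability that $P>t$. It was proved recently [16] that $d^2/\varepsilon^2$ moments, up to logarithmic factors, determine this probability within $\varepsilon$. The order $d^2$ is necessary there, because $P$ may vanish at $d$ central nodes of a Gauss–Hermite formula. An additive estimate of this kind does not yield M–Z inequalities: already for $P=x_1^d$, the integral of $|P|^p$ comes from a set of measure exponentially small in $d$.

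### 1.3. Objectives of the present paper

We prove a two-sided form of Theorem 1.1 for finite $p$, with constants close to $1$ in every dimension. For $p\ge2$ the required degree of exactness is nearly linear in $d$, far below the quadratic threshold above. The proof needs only $L^2$ information on $\nu$. Thus the extreme eigenvalues of one Gram matrix play the role which caps play in [11]. As an application we obtain stable weighted quadrature formulas.

The main step approximates $|P|^{p/2}$ by the norm of a vector of polynomials, with an error bounded pointwise by the norm of another such vector. We obtain these vectors from approximate inverses of $P^k-z$ in $L^2(\mu)$.

Several ingredients are borrowed. Turning an $L^2$ approximation into a one-sided bound is familiar from Weyl's circles in the moment problem, and from Razborov [15]. We use a maximal function of Peetre's type [13], and control a polynomial near a point by its derivatives there, as Kelley and Meka do [10]. Our operators combine finite propagation speed [2] with a kernel of Ingham's type [8]. The exponent for $p\ge2$ comes from the Bernstein inequality of Chen, Chewi, Lu and Zhang [3].

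We do not know whether the logarithmic factor can be removed, and we do not determine the best power of $d$ for $p<2$.

Section 2 contains notation and background. The results are stated in Section 3 and proved in Section 4.

## 2. Notations and background

### 2.1. Polynomials and measures

We treat two spaces $\mathbb X$ together. The first is $\mathbb S^q$, with the measure $\mu$ and the geodesic distance $\rho$. The second is *Gauss space* $\mathbb R^q$, with the standard Gaussian measure, also denoted by $\mu$, and the Euclidean distance $\rho$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $\nabla$ for the gradient on $\mathbb X$. The symbol $D^j$ denotes the tensor of $j$th derivatives in the ambient Euclidean space, and $|\cdot|$ its Hilbert–Schmidt norm.

For real $x\ge0$, $\Pi_x$ is the space of restrictions to $\mathbb X$ of real polynomials of degree at most $x$. Let $\mathcal D$ be the nonnegative square root of $-\Delta$ on the sphere, and of $-\Delta+x\cdot\nabla$ in Gauss space. On $\Pi_\ell\ominus\Pi_{\ell-1}$ it acts as multiplication by $L_\ell$, where
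$$L_x=\sqrt{x(x+q-1)}\ \ \text{(sphere)},\qquad L_x=\sqrt x\ \ \text{(Gauss space)}.$$

We consider positive measures $\nu$ for which, with constants $0\le A\le B$,
$$A\int R^2d\mu\le\int R^2d\nu\le B\int R^2d\mu,\qquad R\in\Pi_n. \tag{2.1}$$
These inequalities extend to $|R|^2$ for complex $R$. A *positive quadrature measure of order $2n$* is a positive measure that agrees with $\mu$ on $\Pi_{2n}$. It satisfies (2.1) with $A=B=1$. Spherical $2n$-designs are examples.

The letter $c$ denotes positive constants depending only on $p$, unless indicated otherwise. They never depend on $q,d,n,\nu$ or the polynomials.

### 2.2. Bernstein inequalities

Put
$$\theta=\theta(p)=\begin{cases}2,&0<p\le1,\\[2pt] 1+\dfrac2\pi\arctan\dfrac{2-p}{2\sqrt{p-1}},&1<p<2,\\[6pt] 1,&p\ge2,\end{cases}$$
and
$$\kappa_d^2=\min\{d^\theta(d+q),\,d^2q\}\ \ \text{(sphere)},\qquad \kappa_d^2=d^\theta\ \ \text{(Gauss space)}.$$
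We have $\kappa_d\ge L_d$, and $L_n\le(n/d)L_d$ for $n\ge d$. Hence $L_n\ge C\kappa_d$ with $C\ge1$ implies $n\ge Cd$.

**Proposition 2.1.** *Let $0<p<\infty$.*

(a) *A trigonometric polynomial $T$ of order at most $d$ satisfies $\int_0^{2\pi}|T'|^p\le d^p\int_0^{2\pi}|T|^p$.*

(b) *In Gauss space, $\|DP\|_p\le c\,d^{\theta/2}\|P\|_p$ for $P\in\Pi_d$.*

Part (a) is Arestov's form [1] of Bernstein's inequality. For $1<p<2$, part (b) is due to Eskenazis and Ivanisvili [6], and for $p\ge2$ to Chen et al. [3]. For completeness we prove the cases $p\le1$ and $p\ge2$ in Section 4.

For a polynomial $G$ on the ambient space and $\lambda>0$, define
$$\mathcal N_\lambda(G)(x)=\max_{j\ge1}\lambda^{-j}|D^jG(x)|.$$

### 2.3. Polynomial operators

For integers $m\ge1$ and $t\ge0$, let $\Omega_m(t)=(1+t/m)^m$. This increases with $m$. Set
$$\varphi_m(t)=\prod_{j=1}^{2m}\frac{\sin(2t/j)}{2t/j},\qquad \Phi_m=\varphi_m^4\Big/\int_{\mathbb R}\varphi_m^4 .$$
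Since $|\varphi_m(t)|\le j!/|2t|^j$ for $0\le j\le2m$, we have $|\varphi_m(t)|\,\Omega_{2m}(|t|)\le2$. Also $\varphi_m\ge1/2$ on $[-1/2,1/2]$. Therefore
$$\int_{\mathbb R}t^2\,\Omega_m(|t|)^2\,\Phi_m(t)\,dt\le c\int_{\mathbb R}\frac{t^2\,dt}{\Omega_2(|t|)^2}\le c. \tag{2.2}$$
The Fourier transform of $\Phi_m$ is supported in $|\xi|\le8\sum_{j\le2m}1/j\le20\log(2m)$. For $\Lambda>0$ define
$$\sigma_{m,\Lambda}f=\int_{\mathbb R}\Phi_m(t)\cos(t\mathcal D/\Lambda)f\,dt .$$
This operator preserves constants and commutes with rotations. It maps real functions into $\Pi_x$ whenever $20\Lambda\log(2m)\le L_x$.

## 3. Main results

Write $d^*=\min(d,q)$ on the sphere and $d^*=d$ in Gauss space.

**Theorem 3.1.** *Let $0<p<\infty$ and $0<\varepsilon<1$. There is $C=C(p,\varepsilon)$ with the following property. Let $q,d,n\ge1$ be integers with*
$$L_n\ge C\kappa_d\log(2d^*), \tag{3.1}$$
*and let $\nu$ be a positive measure satisfying (2.1). Then*
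$$(A-\varepsilon B)\int|P|^pd\mu\le\int|P|^pd\nu\le(1+\varepsilon)B\int|P|^pd\mu,\qquad P\in\Pi_d. \tag{3.2}$$
*In particular, every positive quadrature measure of order $2n$ satisfies (3.2) with $A=B=1$.*

With a suitable $C(p,\varepsilon)$, condition (3.1) holds in every dimension, on both spaces, when
$$n\ge C\,d^{\theta(p)}\log^2(2d).$$
On the sphere with $p\ge2$ and $d\ge q$, it suffices that $n\ge Cd\log(2q)$. For fixed $q$ and any $p$, it suffices that $n$ be a constant multiple of $d$, as in the classical theory. The case $A=0$ says that an upper M–Z inequality in $L^2$ implies one in $L^p$, with nearly the same constant.

The following is a dimension-free counterpart of the weighted formulas in [11, (3.5), (3.6)].

**Corollary 3.1.** *Let $1<r\le\infty$, let $p$ be the conjugate exponent, and assume (3.1). Let $\nu$ be a positive quadrature measure of order $2n$. For every $w\in L^r(\mu)$ there is $v\in L^r(\nu)$ with*
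$$\int Pv\,d\nu=\int Pw\,d\mu\quad(P\in\Pi_d),\qquad \|v\|_{L^r(\nu)}\le(1-\varepsilon)^{-1/p}\|w\|_r .$$

If $\nu=\sum\nu_\xi\delta_\xi$ on the sphere and $\phi$ is continuous, the zonal function network $\sum\nu_\xi v(\xi)\phi(x\cdot\xi)$ has the same spherical harmonic coefficients up to degree $d$ as $\int\phi(x\cdot y)w(y)\,d\mu(y)$. The absolute values of its coefficients sum to at most $(1-\varepsilon)^{-1/p}\|w\|_r$. The function $v$ need not depend linearly on $w$.

Our next theorem controls the distribution of $P$ on the nodes.

**Theorem 3.2.** *Let $2\le p<\infty$ and $\delta=\kappa_d\log(2d)/L_n$. There are $c,c_1>0$, depending only on $p$, such that if $\delta\le c_1$, then every positive quadrature measure $\nu$ of order $2n$ satisfies*
$$\int_{\mathbb R}\big|\nu(P>t)-\mu(P>t)\big|\,|t|^{p-1}dt\le c\,\delta\,\|P\|_p^p,\qquad P\in\Pi_d. \tag{3.3}$$

For $n\ge d$ we have $\delta\le c\log(2d)\sqrt{d/n}$ in all dimensions. Apply (3.3) with $p=2$ to $P\pm\|P\|_2$ and add the results. For $\delta\le c_1$ and every Lipschitz function $\phi$, this gives the quadrature error bound
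$$\Big|\int\phi(P)\,d\nu-\int\phi(P)\,d\mu\Big|\le c\,\delta\,\mathrm{Lip}(\phi)\,\|P\|_2 .$$

The last theorem shows how far these results can be improved.

**Theorem 3.3.** (a) *Fix $p>0$ and $d,n\ge1$ with $2n<pd$. There are positive quadrature measures $\nu_q$ of order $2n$ on $\mathbb S^q$ such that $\int|x_1^d|^pd\nu_q\big/\int|x_1^d|^pd\mu\to\infty$ as $q\to\infty$.*

(b) *Let $p\ge2$ and $n\ge d$. In Gauss space, for some positive quadrature measure of order $2n$ and some nonzero $P\in\Pi_d$, the left side of (3.3) is at least $c\sqrt{d/n}\,\|P\|_p^p$.*

(c) *Let $0<p<1$. In Gauss space $\mathbb R^d$, for some positive quadrature measure $\nu$ of order $2n$ and $P=x_1\cdots x_d$,*
$$\int|P|^pd\nu\le\exp\big(-c\,d\,n^{-(1+p)/2}\big)\int|P|^pd\mu .$$

*Parts (b) and (c) also hold on $\mathbb S^q$, with smaller constants $c$, when $q$ is sufficiently large in terms of $p,d,n$.*

Thus, for $p\ge2$, the least order which works in all dimensions lies between constant multiples of $d$ and $d\log^2(2d)$. For $p<1$ it is at least a constant multiple of $d^{2/(1+p)}$.

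## 4. Proofs

We start with a weighted Jackson inequality.

**Lemma 4.1.** *Let $V\ge0$ be continuous, and suppose that $V(y)\le V^*(x)\,\Omega_m(\Lambda\rho(x,y))^2$ for all $x,y\in\mathbb X$. For every bounded Lipschitz function $f:\mathbb X\to\mathbb C$,*
$$\int V|f-\sigma_{m,\Lambda}f|^2d\mu\le c\Lambda^{-2}\int V^*|\nabla f|^2d\mu .$$

**Proof.** By monotone convergence, we may assume that $V$ is Lipschitz and compactly supported. Put $V_s(x)=\max_{\rho(x,y)\le s}V(y)$ and $u(s)=\cos(s\mathcal D)f$. We claim that
$$\int V|f-u(T)|^2d\mu\le T^2\int V_T|\nabla f|^2d\mu,\qquad T\ge0. \tag{4.1}$$
Both sides are continuous on $H^1(\mu)$, so it suffices to consider polynomials $f$.

Fix $0<a\le T$, and let $\eta(s,x)=V_{a-s}(x)$ for $0\le s\le a$. This function is Lipschitz, and $\eta(s+h,x')\le\eta(s,x)$ whenever $\rho(x,x')\le h$. Hence $\partial_s\eta+|\nabla\eta|\le0$ almost everywhere. With $e=|\partial_su|^2+|\nabla u|^2$, the wave equation gives
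$$\frac d{ds}\int\eta e\,d\mu=\int\Big(e\,\partial_s\eta-2\nabla\eta\cdot\mathrm{Re}\big(\overline{\partial_su}\,\nabla u\big)\Big)d\mu\le0 .$$
Thus $\int V|\partial_su(a)|^2d\mu\le\int V_T|\nabla f|^2d\mu$. Integration in $a$ and the Schwarz inequality prove (4.1).

Now take $T=|t|/\Lambda$, so that $V_T\le V^*\Omega_m(|t|)^2$. Jensen's inequality for the density $\Phi_m$ and (2.2) complete the proof. $\square$

From now on, $k$ is the least odd integer greater than $p$, and $\alpha=p/k\in(0,1)$. The next two statements use the following data:

- a real polynomial $G$ of degree at most $m$ on the ambient space;
- numbers $\lambda>0$, $\Lambda\ge6k\lambda$ and $0\le\tau\le1$;
- a bounded positive Lipschitz function $g$ with $|\nabla g|\le\tau\Lambda g$.

We write
$$\sigma=\sigma_{2km,\Lambda},\qquad K=\sigma g,\qquad N=\mathcal N_\lambda(G),\qquad M=\max(|G|,N),\qquad W=NM^{k-1}.$$
Note that $\max(|G|^k,W)=M^k$.

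**Lemma 4.2.** *Let $s\in\mathbb R$, $t>0$ and $U=G^k-s$. There is a complex polynomial $S$ in the range of $\sigma$ such that $E=K-(U-it)S$ satisfies*
$$\int|E|^2d\mu\le c\int g^2\,\frac{W^2+\tau^2U^2}{U^2+W^2+t^2}\,d\mu . \tag{4.2}$$

**Proof.** Write $\rho=\rho(x,y)$. For $1\le j<m$ we have $\binom{m-1}j(6/m)^j\ge(3/j)^j\ge1/j!$. Taylor's formula therefore gives
$$|\nabla G(y)|\le\lambda N(x)\sum_{j<m}\frac{(\lambda\rho)^j}{j!}\le\lambda N(x)(1+6\lambda\rho/m)^{m-1}.$$
Integrating along a geodesic yields $|G(y)|\le M(x)(1+6\lambda\rho/m)^m$. Since $\nabla U=kG^{k-1}\nabla G$, it follows that
$$W_0(x):=\frac1\Lambda\sup_y\frac{|\nabla U(y)|}{(1+\Lambda\rho(x,y)/(km))^{km-1}}\le W(x).$$
The definition and the triangle inequality show that $|\nabla U|\le\Lambda W_0$ and $|\nabla W_0|\le\Lambda W_0$ almost everywhere. With $T=(U^2+W_0^2)^{1/2}$, another integration gives
$$|U(y)|\le|U(x)|+W_0(x)\big(\Omega_{km}(\Lambda\rho)-1\big)\le T(x)\,\Omega_{2km}(\Lambda\rho). \tag{4.3}$$

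Put
$$Y=(T^2+t^2)^{1/2},\qquad\psi=\frac{U+it}{Y^2},\qquad f=g\psi,\qquad h=g(1+it\psi),\qquad S=\sigma f.$$
Then $E=\sigma h-U\sigma f$ and $h-Uf=gW_0^2/Y^2$. Hence
$$E=gW_0^2/Y^2+(\sigma h-h)-U(\sigma f-f). \tag{4.4}$$
We have $|\nabla Y|\le2\Lambda W_0$, and so
$$|\psi|\le1/Y,\qquad|\nabla\psi|\le5\Lambda W_0/Y^2,\qquad|1+it\psi|\le W_0^2/Y^2+|U|/Y\le2T/Y .$$
Thus $f$ and $h$ are bounded and Lipschitz, and
$$|\nabla h|+T|\nabla f|\le c\Lambda g\,(W_0+\tau|U|)/Y .$$
Apply Lemma 4.1 to $h$ with $V=V^*=1$. Apply it to $f$ with $V=U^2$ and $V^*=T^2$, as (4.3) permits. Then (4.4) gives (4.2) with $W_0$ in place of $W$. The fraction in (4.2) increases with $W$, because $\tau\le1$. $\square$

The polynomial $S$ depends continuously on the parameters, so the integrals below are well defined.

**Proposition 4.1.** *Suppose that $km\le n/2$ and $20\Lambda\log(4km)\le L_{n/2}$. Let $\nu$ satisfy (2.1), and put*
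$$I_\nu^2=\int K^2|G|^pd\nu,\qquad J^2=\int g^2\big(N^2M^{p-2}+\tau^2M^p\big)d\mu .$$
*Then*
$$\sqrt A\,I_\mu-c\sqrt B\,J\le I_\nu\le\sqrt B\,(I_\mu+cJ). \tag{4.5}$$

**Proof.** Let $U=G^k$, and let $S_t,E_t$ be given by Lemma 4.2 with $s=0$. Define
$$F_t=\frac{KU}{U-it},\qquad R_t=K+itS_t .$$
The polynomials $R_t$ and $E_t$ have degree at most $n$. At every point of $\mathbb X$,
$$|F_t-R_t|=\Big|\frac{it\,E_t}{U-it}\Big|\le|E_t|. \tag{4.6}$$
For a family $H=(H_t)_{t>0}$, set
$$[H]_\nu^2=c_\alpha\int_0^\infty\!\!\int|H_t|^2d\nu\;t^{\alpha-1}dt,\qquad c_\alpha^{-1}=\int_0^\infty\frac{t^{\alpha-1}dt}{1+t^2}.$$
By scaling, $[F]_\nu=I_\nu$ and $[F]_\mu=I_\mu$. Integrating (4.2) in $t$, and using $M^{2k}\le U^2+W^2\le2M^{2k}$, we get
$$[E]_\mu^2\le c\int g^2(W^2+\tau^2U^2)(U^2+W^2)^{\alpha/2-1}d\mu\le cJ^2 .$$
By (2.1),
$$\sqrt A\,[R]_\mu\le[R]_\nu\le\sqrt B\,[R]_\mu,\qquad[E]_\nu\le\sqrt B\,[E]_\mu .$$
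Now use (4.6) and the triangle inequality, once for $\nu$ and once for $\mu$. $\square$

To apply this proposition, we need $N$ to be small in $L^p$. This is where the Bernstein inequalities enter.

**Proof of Proposition 2.1(b) for $p\le1$ and $p\ge2$.** Let $X,Y$ be independent standard Gaussian vectors. We use the rotation method [14], and put $T(\zeta)=P(X\cos\zeta+Y\sin\zeta)$. For real $\zeta$, the law of $(T(\zeta),T'(\zeta))$ does not depend on $\zeta$. Moreover, $\mathbb E|T'(0)|^p=c\|DP\|_p^p$. The case $p\le1$ therefore follows from part (a).

For $p\ge2$ we compare real and complex Gaussian norms, an idea taken from [3]. For $a=1+2s\ge1$, let
$$z=\sqrt{1+s}\,X+i\sqrt s\,Y,\qquad F(a)=\mathbb E|P(z)|^p .$$
We claim that
$$F(a)\le a^{pd/2}F(1). \tag{4.7}$$
By continuity we may assume that $p>2$. We may also replace $P$ by $P+\epsilon z_0$, where $z_0$ is a new variable, and let $\epsilon\to0$ afterwards. Then $P$ can be used as one coordinate of a global polynomial coordinate system. The functions $|P|^pP^{-i}\bar P^{-j}$ with $i+j\le4$ are homogeneous in this coordinate, of degree greater than $-2$. For $a>1$, their products with polynomials are therefore integrable, and the integrations by parts below produce no terms on $\{P=0\}$.

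Let $u$ be a local branch of $P^{p/2}$. All products below are independent of the branch. The heat equation gives
$$F'=\sum_j\mathbb E|\partial_ju|^2,\qquad F''=\sum_{i,j}\mathbb E|\partial_i\partial_ju|^2 .$$
Gaussian integration by parts reads $\mathbb E[z_jh]=\mathbb E[\partial_jh+a\bar\partial_jh]$. Let $\mathcal L=\sum_j(z_j-\partial_j)\partial_j$. For the locally holomorphic functions in question, it follows that
$$\mathbb E[\mathcal Lv_1\,\overline{v_2}]=a\sum_j\mathbb E[\partial_jv_1\,\overline{\partial_jv_2}].$$
Use this for the pairs $(u,u)$, $(u,\mathcal Lu)$ and $(\partial_ju,\partial_ju)$, together with $\partial_j\mathcal L=(\mathcal L+1)\partial_j$. We obtain
$$\mathbb E[\mathcal Lu\,\bar u]=aF',\qquad\mathbb E|\mathcal Lu|^2=aF'+a^2F''.$$
By the Schwarz inequality, $\log F$ is a convex function of $\log a$. Since $F(a)=O(a^{pd/2})$ as $a\to\infty$, its slope never exceeds $pd/2$. This proves (4.7).

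If $\mathrm{Im}\,\zeta=b$, rotation invariance and (4.7) give
$$(\mathbb E|T(\zeta)|^p)^{1/p}\le(\cosh2b)^{d/2}\|P\|_p\le e^{db^2}\|P\|_p .$$
Cauchy's formula on the circle $|\zeta|=d^{-1/2}$ now yields $\|DP\|_p\le c\sqrt d\,\|P\|_p$. $\square$

**Lemma 4.3.** *Every $P\in\Pi_d$ is the restriction of a polynomial $\tilde P$ of degree at most $d$ such that*
$$\|\mathcal N_\lambda(\tilde P)\|_p\le c\,(\kappa_d/\lambda)\|P\|_p\qquad\text{for }\lambda\ge c\kappa_d .$$

**Proof.** First let $H$ be a homogeneous polynomial of degree $1\le\ell\le d$ on $\mathbb R^{q+1}$. We claim that, on the sphere,
$$\|DH\|_p\le c\kappa_d\|H\|_p . \tag{4.8}$$
For a standard Gaussian vector $X$ in $\mathbb R^{q+1}$,
$$\mathbb E|X|^{p\ell}\le(q+1+p\ell)^{p/2}\,\mathbb E|X|^{p(\ell-1)}.$$
Proposition 2.1(b) in polar coordinates therefore gives (4.8) with the factor $c\,d^{\theta/2}(d+q)^{1/2}$.

For the other bound, average Proposition 2.1(a) over great circles. A random unit tangent vector $\xi$ satisfies $\mathbb E|\xi\cdot v|^p\ge cq^{-p/2}|v|^p$ for every tangent vector $v$. Hence $\|\nabla H\|_p\le cd\sqrt q\,\|H\|_p$. The radial derivative of $H$ is $\ell H$, so (4.8) follows.

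Both (4.8) and Proposition 2.1(b) extend to vector-valued polynomials, with a constant independent of the number of components. To see this, apply them to $\Gamma\cdot H$ for a standard Gaussian vector $\Gamma$, average over $\Gamma$, and use the equivalence of Gaussian moments. The inequalities can therefore be iterated.

In Gauss space take $\tilde P=P$. On the sphere, the even and odd parts of $P$ have norms at most $c\|P\|_p$, and are restrictions of homogeneous polynomials of degree at most $d$. Let $\tilde P$ be the sum of these. In both cases $\|D^j\tilde P\|_p\le(c\kappa_d)^j\|P\|_p$ for $j\ge1$. Finally, use $\mathcal N_\lambda(\tilde P)^p\le\sum_{j\ge1}\lambda^{-jp}|D^j\tilde P|^p$. $\square$

We shall also use the following consequence of Hölder's inequality when $p\ge2$, and of $N\le M$ when $p<2$. On any measure space,
$$\int N^2M^{p-2}\le\Big(\int N^p\Big)^{\beta/p}\Big(\int M^p\Big)^{1-\beta/p},\qquad\beta=\min(2,p). \tag{4.9}$$

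**Proof of Theorem 3.1.** Assume that $\|P\|_p=1$. We shall choose a small $\tau>0$ and then a large $C_1\ge1$, both depending only on $p$ and $\varepsilon$. Put
$$\lambda=\kappa_d/\tau,\qquad\Lambda=2k\lambda/\tau .$$
Let $m=d$ in Gauss space, and $m=\min(d,\lceil C_1q^2\rceil)$ on the sphere. Then $\log(4km)\le c(p,C_1)\log(2d^*)$, and $L_{n/2}\ge L_n/2$. Thus (3.1), with $C$ large enough, implies the hypotheses of Proposition 4.1, and also $kd\le n/2$. In particular, $\int|P|^pd\nu<\infty$.

*Case 1: $m=d$.* Take $G=\tilde P$ and $g=1$, so that $K=1$. Lemma 4.3 gives $\|N\|_p\le c\tau$ and $\|M\|_p\le c$. By (4.9), $J^2\le c\tau^\beta$. For small $\tau$, (4.5) implies (3.2).

*Case 2: $\mathbb X=\mathbb S^q$ and $m=\lceil C_1q^2\rceil<d$.* We replace $P$ locally by Taylor polynomials. For $\xi\in\mathbb S^q$, let $P_\xi$ be the Taylor polynomial of $\tilde P$ of degree $m$ at $\xi$. Write
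$$r=\lambda|x-\xi|/m,\qquad Z=(1+r^2)^m,\qquad\mathcal N=\mathcal N_{\lambda/1000}(\tilde P).$$
Then $Z\in\Pi_m$ as a function of $x$, and $\|\mathcal N\|_p\le c\tau$ by Lemma 4.3.

If $r\le6$, Taylor's formula gives, for every $j\ge0$,
$$\lambda^{-j}|D^j(\tilde P-P_\xi)(x)|\le1000^{-m}e^{mr}\mathcal N(\xi)\le2^{-m}\mathcal N(\xi).$$
If $r>6$, both $|P_\xi(x)-P(\xi)|$ and $\mathcal N_\lambda(P_\xi)(x)$ are at most
$$\mathcal N(\xi)\sum_{i\le m}\frac{(mr)^i}{i!}\le(er)^m\mathcal N(\xi)\le2^{-m}Z\,\mathcal N(\xi),$$
and moreover $2^{-m}Z\ge1$. Hence, for all $x$ and $\xi$,
$$\begin{aligned}\mathcal N_\lambda(P_\xi)(x)&\le\mathcal N(x)+2^{-m}Z\,\mathcal N(\xi),\\ |P(x)-P_\xi(x)|&\le2^{-m}Z\,\big(\mathcal N(\xi)+|P(\xi)|+|P(x)|\big).\end{aligned} \tag{4.10}$$

Let $g_\xi$ be the positive multiple of $Z^{-2k}$ with $\|g_\xi\|_2=1$, and let $K_\xi=\sigma g_\xi$. Both depend only on $x\cdot\xi$. Also $|\nabla g_\xi|\le2k\lambda g_\xi=\tau\Lambda g_\xi$.

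We next estimate their tails. Put $\mu_0=\mu(r\le m^{-1/2})$. Multiplying the chordal radius of a cap by $t\ge1$ multiplies its measure by at most $(2t)^q$. Since $\max(1,mr^2)^q\le q^qZ$, we obtain $\mu(Z\le v)\le(2q)^qv\,\mu_0$ for $v\ge1$. Consequently,
$$\int Z^{-2k}d\mu\le\int Z^{-2}d\mu\le2(2q)^q\mu_0,\qquad\int Z^{-4k}d\mu\ge e^{-4k}\mu_0 .$$
Thus $\int g_\xi^2Z^{2k}d\mu\le c(2q)^q\le c\,2^{q^2}$.

The weight $Z^{2k}$ satisfies $Z^{2k}(y)\le Z^{2k}(x)\,\Omega_{2km}(2k\lambda\rho(x,y))^2$. Lemma 4.1, applied with $V=1$ and with $V=Z^{2k}$, therefore gives
$$\big|\|K_\xi\|_2-1\big|\le c\tau,\qquad2^{-mp}\int(g_\xi^2+K_\xi^2)Z^{2k}d\mu\le c\eta, \tag{4.11}$$
where $\eta=2^{1-C_1p}$ and we take $C_1p\ge1$. By symmetry, the same estimates hold for integration in $\xi$.

Apply Proposition 4.1 with $G=P_\xi$ and $g=g_\xi$, and take $L^2(d\mu(\xi))$ norms. Then (4.5) holds for
$$\mathcal I_\nu^2=\iint K_\xi(x)^2|P_\xi(x)|^p\,d\nu(x)\,d\mu(\xi),\qquad\mathcal J^2=\int J_\xi^2\,d\mu(\xi).$$
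Since $Z^p\le Z^{2k}$, (4.10) and (4.11) give
$$\iint g_\xi^2N_\xi^p\,d\mu\,d\mu\le c\tau^p,\qquad\iint g_\xi^2M_\xi^p\,d\mu\,d\mu\le c.$$
By (4.9), $\mathcal J^2\le c\tau^\beta$.

It remains to return from $P_\xi$ to $P$. The polynomial $K_\xi Z^k$ belongs to $\Pi_n$, so (2.1) applies to it. Together with (4.10) and (4.11), this yields
$$\iint K_\xi^2|P-P_\xi|^p\,d\nu(x)\,d\mu(\xi)\le c\eta\Big(B+\int|P|^pd\nu\Big).$$
The elementary inequality $\big||a|^p-|b|^p\big|\le\tau|a|^p+c(p,\tau)|a-b|^p$ now shows that
$$\Big|\mathcal I_\nu^2-\int|P|^pd\nu\Big|\le\big(c\tau+c(p,\tau)\eta\big)\Big(B+\int|P|^pd\nu\Big).$$
The same holds for $\mu$, with $B=1$. Choose $\tau$ small and then $C_1$ large. These two estimates and (4.5) give (3.2). $\square$

**Proof of Corollary 3.1.** By (3.2), the functional $P\mapsto\int Pw\,d\mu$ on the subspace $\Pi_d$ of $L^p(\nu)$ has norm at most $(1-\varepsilon)^{-1/p}\|w\|_r$. Extend it by the Hahn–Banach theorem, and represent the extension by some $v\in L^r(\nu)$. $\square$

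**Proof of Theorem 3.2.** Assume that $\|P\|_p=1$. Take $G=\tilde P$, $m=d$, $g=1$ and $\tau=0$. Choose $\Lambda=6k\lambda$ so that $20\Lambda\log(4kd)=L_{n/2}$. For small $c_1$ we have $kd\le n/2$. Lemma 4.3, (4.9) and Proposition 4.1 then give
$$\int N^2M^{p-2}d\mu\le c\delta^2,\qquad\int|P|^pd\nu\le c. \tag{4.12}$$

Replacing $P$ by $-P$ accounts for $t<0$ in (3.3). After the substitution $s=t^k$, it suffices to prove that
$$\int_0^\infty|\Delta(s)|s^{\alpha-1}ds\le c\delta,\qquad\text{where }\Delta(s)=\nu(P^k>s)-\mu(P^k>s).$$

We smooth the step at $1$ by the function
$$h(u)=\frac12+\frac1\pi\Big(2\arctan\frac{u-1}\delta-\arctan\frac{u-1}{2\delta}\Big)=\frac12+\frac1\pi\int_\delta^\infty b(y)\,\mathrm{Re}\frac1{u-1-iy}\,dy,$$
where $b=2$ on $[\delta,2\delta]$ and $b=1$ afterwards. Let $\chi(u)=h(u)-\mathbf 1_{\{u>1\}}$. For $v=(u-1)/\delta\ne0$,
$$\pi\chi(u)=\arctan(2/v)-2\arctan(1/v).$$
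Hence $|\chi(u)|\le c(1+|v|)^{-3}$, and $|\chi(u)-\chi(0)|\le c\delta^3|u|$ for $|u|\le1/2$. Since $0<\alpha<1$, scaling gives
$$\int_0^\infty|\chi(u/s)-\chi(0)|s^{\alpha-1}ds\le c\delta|u|^\alpha,\qquad u\in\mathbb R .$$
The measure $\nu-\mu$ annihilates constants. In view of (4.12),
$$\int_0^\infty|\Delta(s)|s^{\alpha-1}ds\le c\delta+c\int_\delta^\infty\!\!\int_0^\infty\Big|\int\frac{s\,d(\nu-\mu)}{P^k-s-isy}\Big|\,s^{\alpha-1}ds\,dy. \tag{4.13}$$

Let $Q=P^k-s-isy$, and take $S$ and $E=1-QS$ from Lemma 4.2 with $t=sy$. Then
$$\frac1Q=S(1+E)+\frac{E^2}Q .$$
The polynomials $S(1+E)$ and $|E|^2$ have degree at most $2n$, and $|Q|\ge sy$. Therefore
$$\Big|\int\frac sQ\,d(\nu-\mu)\Big|\le\frac2y\int|E|^2d\mu\le\frac cy\int\frac{W^2\,d\mu}{(P^k-s)^2+s^2y^2+W^2}.$$

Fix a point of $\mathbb X$ and put $T=M^k=\max(|P|^k,W)$. We may assume $T>0$. For $y\ge1$, the last denominator is at least $c(T^2+s^2y^2)$. For $y\le1$, it is at least $c(T^2+s^2)$ when $s\notin[T/2,2T]$, and at least $(P^k-s)^2+T^2y^2/4$ otherwise. It follows that
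$$\int_0^\infty\frac{W^2s^{\alpha-1}ds}{(P^k-s)^2+s^2y^2+W^2}\le cW^2T^{\alpha-2}\begin{cases}y^{-1},&y\le1,\\ y^{-\alpha},&y\ge1.\end{cases}$$
Here $W^2T^{\alpha-2}=N^2M^{p-2}$. The last term of (4.13) is thus at most $c\delta^{-1}\int N^2M^{p-2}d\mu\le c\delta$. $\square$

**Proof of Theorem 3.3.** (a) Take the Gauss–Radau formula of order $2n$ for the law of $x_1$, with a node at $1$. Spread each weight uniformly over the corresponding parallel of $\mathbb S^q$. This gives a positive quadrature measure of order $2n$. Its mass at the pole is the Christoffel number $1/\dim\Pi_n\ge c(n)q^{-n}$. On the other hand, $\int|x_1|^{pd}d\mu\le c(p,d)q^{-pd/2}$.

(b) Take $P=x^d$ on $\mathbb R$, and let $\nu$ be the Gauss–Hermite formula with $n+1$ nodes. Let $\varrho$ be the Gaussian density and $\Delta(x)=(\nu-\mu)((x,\infty))$. The left side of (3.3) is at least $d\int_0^\infty|\Delta(x)|x^{pd-1}dx$.

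By Sturm's comparison theorem, the nodes are at least $\pi(n+3/2)^{-1/2}$ apart. Divide $I=[\sqrt{pd},\sqrt{pd}+1]$ into intervals of length $h=1/\lceil\sqrt n\,\rceil$. Each contains an open interval of length $h/2$ without nodes, on which $\Delta'=\varrho$. Since $n\ge d$, the functions $\varrho$ and $x^{pd-1}$ vary by bounded factors on each interval. This gives the lower bound
$$c\,d\,h\int_Ix^{pd-1}\varrho\,dx\ge c\sqrt{d/n}\int_Ix^{pd}\varrho\,dx\ge c\sqrt{d/n}\,\|P\|_p^p .$$
The last step holds because $\log(x^{pd}\varrho)$ has its maximum at $\sqrt{pd}$, with second derivative at most $-1$ on $(0,\infty)$ and at least $-2$ on $I$.

(c) Let $\nu_1$ be the Gauss–Hermite formula whose number of nodes $\ell\in\{n+1,n+2\}$ is odd, and let $H$ be the Hermite polynomial of degree $\ell$. Since $H(it)^2<0$ for $t>0$, the polynomial
$$\frac{t^2}{t^2+x^2}\Big(1-\frac{H(x)^2}{H(it)^2}\Big)$$
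of degree $2\ell-2$ majorizes $t^2/(t^2+x^2)$, and agrees with it at the nodes. Hence
$$\int\frac{t^2}{t^2+x^2}\,d(\nu_1-\mu)\ge\max\big(0,\ \nu_1(\{0\})-ct\big),$$
where the second bound uses only the atom at $0$. The Christoffel number there satisfies
$$\nu_1(\{0\})^{-1}=\sum_{2j<\ell}\binom{2j}j4^{-j}\le c\sqrt n .$$
Integrating against $t^{p-1}dt$, we obtain $\int|x|^pd(\mu-\nu_1)\ge cn^{-(1+p)/2}$. Now take $\nu=\nu_1^{\otimes d}$.

Finally, consider the sphere. Write $x=(t,\sqrt{1-t^2}\,x')$. A Gauss–Gegenbauer formula in $t$, combined with a positive quadrature measure of order $2n$ in $x'$, is a positive quadrature measure of order $2n$ on $\mathbb S^q$. Do this once for (b) and $d$ times for (c), with the same numbers of nodes as above. After scaling by $\sqrt q$, the nodes and weights in the relevant coordinates converge to those of the Gaussian examples as $q\to\infty$. The corresponding marginals of $\mu$ converge together with all their absolute moments. The estimates therefore persist for large $q$, using Fatou's lemma in (b). $\square$
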